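# Autocorrelation Orders Deletion Channel Outputs by Entropy Only at Exponential Input Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A string $x$ of length $m$, received through a deletion channel from a uniformly random input of known length $n$, determines a posterior distribution on that input. Atashpendar, Mestel, Roscoe and Ryan reported numerical evidence that the entropies of these posteriors are ordered by the autocorrelation coefficient $\kappa^2(x)$ of hidden word statistics, even for small $n$, and left the proof as an open problem. We show that this ordering holds for all pairs of outputs only when $n$ is exponential in $m$. Over any fixed alphabet it holds once $n\ge Cm^{5/2}4^m$. For all large $m$, however, there is a pair of outputs in the opposite order throughout $Cm^2\le n\le 1.5^m$. For binary outputs of large odd length the failure extends to $n=2^{m-o(m)}$. For alphabets with at least six letters the threshold is $\Theta(m^{5/2}4^m)$. The proofs use a second-order expansion of the entropy that is uniform in $x$.

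## I. Introduction

Suppose that some symbols of a secret random string are revealed in order, but without their positions. The remaining uncertainty depends on which string $x$ was revealed. This question arose in quantum key distribution [1], and it can be stated as a question about the posterior entropy $H_n(x)$ of a deletion channel.

Atashpendar, Mestel, Roscoe and Ryan [3] connected $H_n(x)$ with the *hidden pattern matching* problem of Flajolet, Szpankowski and Vallée [5]. For fixed $m$ and $n\to\infty$, the leading dependence on $x$ is through an integer $\kappa^2(x)$, the autocorrelation coefficient, and larger autocorrelation means smaller entropy. They deduced that constant strings minimize the entropy in this limit. Their experiments suggested much more: that sorting by $\kappa^2$ gives the entire entropy ordering, even when $n$ and $m$ are comparable. Proving this for finite $n$ and $m$ is the last open problem in [3], and it is repeated in [4].

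We determine how far this asymptotic ordering extends. For an alphabet of size $q$, let $N_q(m)$ be the least $N\ge m$ such that
$$\kappa^2(x)>\kappa^2(x')\ \Longrightarrow\ H_n(x)<H_n(x')$$
for all $n\ge N$ and all $x,x'$ of length $m$.

### A. Results

For every fixed $q\ge2$ and all large $m$, we prove
$$1.5^m\le N_q(m)\le C\,m^{5/2}4^m$$
(Theorems IV.2 and IV.4). For $q\ge6$ the upper bound is attained up to a constant factor (Theorem IV.5):
$$N_q(m)=\Theta(m^{5/2}4^m).$$
In the binary setting of [3], we strengthen the lower bound for large odd $m$ (Theorem IV.8):
$$N_2(m)\ge 2^{\,m-60m^{4/5}}.$$
We do not close the remaining gap between the bases $2$ and $4$.

Each lower bound comes from a pair of strings that stays in the wrong order over a whole range of $n$, from polynomial to exponential in $m$. By the upper bound, the pair later changes order. Consequently no ranking that depends on the output alone can replace $\kappa^2$ at subexponential input lengths.

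The reason is that distant parts of $x$ interact exponentially weakly in $\kappa^2$, but much more strongly in the next term of the entropy. Reflecting one part of a string can therefore leave $\kappa^2$ almost unchanged while changing that next term substantially.

### B. Structure

Section II reviews earlier work, and Section III sets up the notation. Section IV proves the entropy expansion, then the upper bound, then the three lower bounds. Section V lists the remaining questions.

## II. Related Work

Work on individual outputs has concentrated on the extreme values of the entropy. Besides the asymptotic result of [3], the minimum is known for one and two deletions [2]. Singhvi, Sabary, Bar-Lev and Yaakobi [7] found the maximum for one deletion, and Ma and Zhang [8] found it for two.

For one deletion, the entropy depends only on the multiset of run lengths [7]. Thus $\texttt{00010}$ and $\texttt{01110}$ have equal entropy at $n=6$, although their coefficients are $458$ and $410$. This shows that the strict ordering can fail at $n=m+1$, but not how long a failure can last. We know of no earlier bound on $N_q(m)$ that is superpolynomial in $m$.

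Janson and Szpankowski [6] extended the Gaussian limit law of [5] to all patterns with $m=o(n^{1/3})$. We use their Hoeffding decomposition of the subsequence count and their bound on its components. The Taylor expansion of the entropy follows [3], carried further and made uniform in $x$. Making a small change in the middle of a periodic string, as in Section IV-D, is a familiar device in lower bounds for trace reconstruction [12].

A separate line of work averages over the output to study the information rate of the channel [9]–[11]. Such averages do not compare individual outputs.

## III. Framework

### A. Embeddings and Leakage

*a) Notation.* The alphabet is $\Sigma=\{0,\dots,q-1\}$, and $m\ge2$. Positive constants $c,C$ and implied constants may depend on $q$, but not on $m$, $n$ or $x$. We write $[[P]]$ for the indicator of $P$. The *mirror image* of a position $r\in[m]$ is $\bar r=m+1-r$, and mirror images of sets and sequences are defined accordingly.

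*b) Posterior distribution.* The input $y$ is uniform on $\Sigma^n$. Let $\omega_x(y)$ be the number of embeddings of $x$ in $y$ as a subsequence. Given the output $x$, the posterior probability of $y$ is proportional to $\omega_x(y)$, for any deletion probability in $(0,1)$. Its Shannon entropy in bits is $H_n(x)$.

*c) Leakage.* Put $\Lambda=\omega_x(y)/\mathbb E\,\omega_x(y)$. The leakage in nats is
$$D_n(x)=(n\log_2q-H_n(x))\ln2=\mathbb E[\Lambda\ln\Lambda].$$

### B. Autocorrelation and Profiles

*a) Autocorrelation.* Following [3], [5], let
$$\mathcal M_{r,s}=\binom{r+s-2}{r-1}\binom{2m-r-s}{m-r},\qquad \kappa^2(x)=\sum_{r,s}\mathcal M_{r,s}[[x_r=x_s]].$$
The matrix is symmetric, $\mathcal M_{\bar r,\bar s}=\mathcal M_{r,s}$, and $\mathcal M_{1,m}=1$. Its entries sum to $K_m=m\binom{2m-1}{m}=\Theta(\sqrt m\,4^m)$.

A pair $(x,x')$ is *inverted at $n$* if $\kappa^2(x)>\kappa^2(x')$ and $H_n(x)>H_n(x')$. Such a pair shows that $N_q(m)>n$.

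*b) Letters as vectors.* Represent $a\in\Sigma$ by the function $\varphi_a(b)=q[[a=b]]-1$ in $L^2(\Sigma)$, with the uniform measure. Then $\langle\varphi_a,\varphi_b\rangle=q[[a=b]]-1$. For $q=2$ these vectors can be identified with the signs $\pm1$. We write $|\cdot|$ for the norm of a vector or tensor.

*c) One-point profile.* For a sequence $f$ of numbers or vectors, define
$$b_r(u)=\binom{m-1}{r-1}u^{r-1}(1-u)^{m-r},\qquad p_f(u)=\sum_{r=1}^m f_r\,b_r(u).$$
Write $p_x$ when $f_r=\varphi_{x_r}$. The beta integral gives $\int_0^1b_r=1/m$ and $\int_0^1b_rb_s=\mathcal M_{r,s}/K_m$. Hence
$$\|p_x\|^2:=\int_0^1|p_x(u)|^2du=\frac{q\,\kappa^2(x)}{K_m}-1.\tag{1}$$
Since $u(1-u)b_r'(u)=(r-1-(m-1)u)\,b_r(u)$, Cauchy–Schwarz gives
$$T(x):=\int_0^1u(1-u)|p_x'(u)|^2du\le(q-1)(m-1).\tag{2}$$

*d) Two-point profile.* For $0<u<v<1$, draw $m-2$ independent uniform points in $[0,1]$. Let $J$ be one plus the number of points below $u$, and $J'$ two plus the number below $v$. Define
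$$G[f,g](u,v)=\mathbb E[f_J\otimes g_{J'}]-\frac m{m-1}\,p_f(u)\otimes p_g(v).$$
Write $G_x$ when $f_r=g_r=\varphi_{x_r}$, and $\|G_x\|^2=\iint_{u<v}|G_x|^2$. The function $G_x$ is uniformly bounded. Finally, put
$$A(x)=m^2(m-1)^2\|G_x\|^2+m^2T(x)=O(m^4).$$

## IV. Ordering Entropies using Hidden Word Statistics

### A. Entropy to Second Order

**Lemma IV.1.** *For $n\ge m^2$ and every $x\in\Sigma^m$,*
$$D_n(x)=\frac{m^2\|p_x\|^2}{2n}+\frac{A(x)}{2n^2}+O\!\left(\frac{(q-2)m^3}{n^2}+\frac{m^5}{n^{5/2}}\right).$$

*Proof.* Put $\eta=m/\sqrt n\le1$.

*Decomposition.* Let $S$ be a uniform $m$-subset of $[n]$, and let $R(i)=|S\cap[i]|$. Then
$$\Lambda=\mathbb E_S\prod_{i\in S}\bigl(1+\varphi_{x_{R(i)}}(y_i)\bigr)=1+\sum_{k=1}^mV_k,\qquad V_k=\pi_k\sum_{|U|=k}h_U(y_U).$$
Here $\pi_k=\mathbb P(U\subseteq S)\le(m/n)^k$, and
$$h_U=\mathbb E\Bigl[\,\bigotimes_{i\in U}\varphi_{x_{R(i)}}\Bigm|U\subseteq S\Bigr].$$
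Each $h_U$ has mean zero in each variable, so the summands are orthogonal. Since $|h_U|^2\le q^k$, we have $\mathbb EV_k^2\le(q\eta^2)^k/k!$.

By hypercontractivity [13, Ch. 10], a function of degree at most $k$ on uniform $\Sigma^n$ has $L^5$ norm at most $C^k$ times its $L^2$ norm. Therefore $\sum_{k\ge j}V_k$ has $L^5$ norm $O(\eta^j)$ for $j=1,2,3$.

*Taylor expansion.* Uniformly for $z\ge-1$,
$$(1+z)\ln(1+z)=z+\frac{z^2}2-\frac{z^3}6+\frac{z^4}{12}+O(|z|^5).$$
Taking $z=\Lambda-1$ and using Hölder's inequality gives
$$D_n(x)=\tfrac12\mathbb EV_1^2-\tfrac16\mathbb EV_1^3+\Bigl(\tfrac12\mathbb EV_2^2-\tfrac12\mathbb EV_1^2V_2+\tfrac1{12}\mathbb EV_1^4\Bigr)+O(\eta^5).\tag{3}$$
The variable $V_1$ is a sum of $n$ independent centered terms of size $O(m/n)$. Thus $\mathbb EV_1^3=O(m^3/n^2)$, and this moment vanishes when $q=2$.

*Two-point terms.* Independence also gives
$$\mathbb EV_1^2V_2=2\pi_1^2\pi_2\sum_{i<j}\langle h_i\otimes h_j,h_{ij}\rangle,\qquad \mathbb EV_1^4=6\pi_1^4\sum_{i<j}|h_i|^2|h_j|^2+O(m^4/n^3).$$
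Up to $O(\eta^5)$, the bracket in (3) is therefore
$$\tfrac12\sum_{i<j}\bigl|\pi_2h_{ij}-\pi_1^2\,h_i\otimes h_j\bigr|^2.$$

Sampling at most $m$ positions with and without replacement can be coupled with failure probability $O(m^2/n)$. So whenever $|u-i/n|$ and $|v-j/n|$ are at most $1/n$,
$$h_i=p_x(u)+O(m^2/n),\qquad h_{ij}=\mathbb E[\varphi_{x_J}\otimes\varphi_{x_{J'}}]+O(m^2/n).$$
Since $\pi_1=m/n$ and $\pi_2=m(m-1)/(n(n-1))$, the bracket equals
$$\frac{m^2(m-1)^2\|G_x\|^2}{2n^2}+O(\eta^5).$$

*One-point term.* Given $i\in S$, the variable $R(i)-1$ counts the marked items in a sample of $m-1$ out of $n-1$ items, of which $i-1$ are marked. This has two consequences.

First, if $I_u=1+\operatorname{Bin}(n-1,u)$, then $\mathbb Eh_{I_u}=p_x(u)$. As $\int_0^1\mathbb P(I_u=i)\,du=1/n$, we obtain
$$\frac1n\sum_i|h_i|^2=\|p_x\|^2+\int_0^1\operatorname{Var}(h_{I_u})\,du.$$

Second, the second differences of $i\mapsto h_i$ are $O(m^2/n^2)$. Indeed, a sample contributes to such a difference only if it contains both of two specified items.

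Differentiating $\mathbb Eh_{I_u}=p_x(u)$ shows that $p_x'(u)/(n-1)$ is the mean of $h_{i+1}-h_i$ at $i=1+\operatorname{Bin}(n-2,u)$. Hence
$$h_{i+1}-h_i=\frac{p_x'(u)}{n-1}+O\!\left(\frac{m^2}{n^2}\bigl(|i-nu|+\sqrt n\bigr)\right).$$
Summing from an index nearest to $nu$, we find that $h_{I_u}$ is a constant plus $I_u\,p_x'(u)/(n-1)$, up to an error of $L^2$ norm $O(m^2/n)$. Since $|p_x'|=O(m)$,
$$\operatorname{Var}(h_{I_u})=\frac{u(1-u)|p_x'(u)|^2}{n}+O(\eta^3).$$
Thus $\mathbb EV_1^2=m^2\|p_x\|^2/n+m^2T(x)/n^2+O(\eta^5)$. Substitution in (3) completes the proof. ∎

Combining the lemma with (1) gives, for $n\ge m^2$,
$$\begin{aligned}2n^2\bigl(D_n(x)-D_n(x')\bigr)={}&\frac{qm^2n}{K_m}\bigl(\kappa^2(x)-\kappa^2(x')\bigr)+A(x)-A(x')\\&+O\bigl((q-2)m^3+m^5n^{-1/2}\bigr).\end{aligned}\tag{4}$$

**Theorem IV.2.** *For every fixed $q\ge2$, we have $N_q(m)\le Cm^{5/2}4^m$.*

*Proof.* The coefficient $\kappa^2$ is an integer. If $\kappa^2(x)>\kappa^2(x')$, the first term on the right of (4) is therefore at least $qm^2n/K_m$. All other terms are $O(m^4)$. So (4) is positive once $n\ge Cm^2K_m$. ∎

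### B. Interaction between Distant Segments

The rank of a revealed symbol at a given input position fluctuates by about $\sqrt m$. These fluctuations are correlated across the whole string. Segments that oscillate on this scale therefore interact in $G_x$, however far apart they are.

Call a segment a *wave* if, for some phase $\theta$ and two distinct letters, it carries the first letter where $\sin(r/\sqrt m+\theta)>0$ and the second letter elsewhere. The mirror image of a wave is again a wave.

**Lemma IV.3.** *Let $I,I'\subseteq[0,\frac12]$ be fixed disjoint intervals of positive length, with $I$ to the left of $I'$. For each $m$, let $x$ and $x'$ consist of a bounded number of waves and constant segments, whose endpoints divided by $m$ converge. Suppose that in the limit the waves of $x'$ occupy $I\cup I'$, and those of $x$ occupy $I\cup(1-I')$. Then $m^{-4}(A(x')-A(x))$ tends to a positive limit.*

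*Proof.* Consider either string, and let $W$ be the limiting set occupied by its waves. Fix $0<u<v<1$, neither of them a limiting endpoint. By the central limit theorem, $(J-mu,J'-mv)/\sqrt m$ converges to a nondegenerate centered Gaussian pair $(\xi,\xi')$ with
$$\operatorname{Var}\xi=u(1-u),\qquad\operatorname{Var}\xi'=v(1-v),\qquad\operatorname{Cov}(\xi,\xi')=u(1-v).$$
The binomial distributions defining the one-point profile have the same marginal limits.

Let $w(t)=\operatorname{sign}(\sin t)$. On a wave, the letter vector is a constant plus $w(r/\sqrt m+\theta)\,e$, where $e$ is half the difference of two letter vectors and $|e|^2=q/2$. Hence the two-point profile tends to zero unless $u,v\in W$. In that case it equals
$$\Gamma_{u,v}(\sqrt m\,u+\theta,\ \sqrt m\,v+\theta')\;e\otimes e'+o(1),$$
where
$$\Gamma_{u,v}(s,t)=\operatorname{Cov}\bigl(w(s+\xi),w(t+\xi')\bigr).$$
The error is uniform in the phases. To see this, pass to a subsequence on which they converge modulo $2\pi$, and use that $(\xi,\xi')$ has a density.

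The function $\Gamma$ is bounded, continuous in $(u,v,s,t)$, and periodic in $s$ and $t$. By bounded convergence and averaging over the rapidly varying phases, the squared norm of the profile tends to
$$\frac{q^2}4\iint_{u<v,\ u,v\in W}\Psi(u,v)\,du\,dv,$$
where $\Psi(u,v)$ is the mean of $\Gamma_{u,v}^2$ over both phases. In terms of the Fourier coefficients $\hat w_k$, Parseval's identity gives
$$\Psi(u,v)=\sum_{k,l\ne0}|\hat w_k|^2|\hat w_l|^2\,e^{-k^2u(1-u)-l^2v(1-v)}\bigl(e^{-kl\,u(1-v)}-1\bigr)^2.$$

Since $\Psi(u,v)=\Psi(1-v,1-u)$, pairs within $I'$ contribute the same amount as pairs within $1-I'$. Pairs within $I$ contribute equally to both strings.

It remains to compare $\Psi(u,v)$ with $\Psi(u,1-v)$ for $0<u<v<\frac12$. Reflecting $v$ preserves both variances and lowers the covariance from $u(1-v)$ to $uv$. Pair the terms $l$ and $-l$, and note that $(e^t-1)^2+(e^{-t}-1)^2$ is strictly increasing for $t>0$. This gives $\Psi(u,v)>\Psi(u,1-v)$.

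Thus $\|G_{x'}\|^2-\|G_x\|^2$ has a positive limit, and the claim follows from (2). ∎

For such a pair, and $m$ large, the error in (4) is at most half of $A(x')-A(x)$ once $n\ge Cm^2$. Therefore
$$H_n(x)>H_n(x')\quad\text{if}\quad n\ge Cm^2\ \text{ and }\ n\bigl(\kappa^2(x)-\kappa^2(x')\bigr)\le c\,m^2K_m.\tag{5}$$

### C. Inversions by Reflection

We now choose the letters so that reflecting a wave raises $\kappa^2$ only slightly.

**Theorem IV.4.** *For every fixed $q\ge2$ and all large $m$, some pair of strings of length $m$ is inverted at every $n$ with $Cm^2\le n\le1.5^m$.*

*Proof.* Fix a small $\varepsilon\in(0,\frac18)$. Consider the sets of positions $F=[1,\varepsilon m]$ and $F'=[(\frac12-\varepsilon)m,\frac m2]$. Let $E\subseteq F$ and $E'\subseteq F'$ consist of those positions with $\sin(r/\sqrt m)>0$.

We use two letters, written as signs. Let $\gamma$ equal $-1$ on $F\cup\bar F$ and $+1$ elsewhere, and put
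$$x=\gamma+2\cdot\mathbf 1_E-2\cdot\mathbf 1_{\overline{E'}},\qquad x'=\gamma+2\cdot\mathbf 1_E-2\cdot\mathbf 1_{E'}.$$
These strings satisfy the hypotheses of Lemma IV.3.

For signs, $[[x_r=x_s]]=(1+x_rx_s)/2$. The mirror symmetry of $\gamma$ and $\mathcal M$ then gives
$$\kappa^2(x)-\kappa^2(x')=4\sum_{r\in E,\ s\in E'}(\mathcal M_{r,s}-\mathcal M_{r,\bar s}).$$
Every summand is positive. Indeed,
$$\frac{\mathcal M_{r,s}}{\mathcal M_{r,\bar s}}=\binom{2m-2}{m-1+r-s}\Big/\binom{2m-2}{r+s-2},$$
and for $r,s\le m/2$ the lower index in the numerator is strictly closer to $m-1$.

If $r/m\to0$ and $s/m\to\frac12$, Stirling's formula gives $\mathcal M_{r,s}^{1/m}\to3\sqrt3/2<2.6$. So for $\varepsilon$ small enough and $m$ large,
$$0<\kappa^2(x)-\kappa^2(x')\le4m^2\,2.6^m.$$
Since $4/2.6>1.5$, the result follows from (5). ∎

With more letters the two waves can use different symbols. Reflection then preserves $\kappa^2$ exactly, and the smallest entry of $\mathcal M$ can break the tie.

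**Theorem IV.5.** *For every fixed $q\ge6$ and all large $m$, some pair of strings of length $m$ is inverted at every $n$ with $Cm^2\le n\le c\,m^{5/2}4^m$. Hence $N_q(m)=\Theta(m^{5/2}4^m)$.*

*Proof.* Take $F=[2,m/4]$ and $F'=(m/4,m/2]$, and define $E,E'$ as before. Start with the letter $0$ on $F\cup\bar F$ and the letter $2$ on the rest of $[2,m-1]$. Then make the following changes.

- In both strings, write $1$ on $E$.
- In $x$, write $3$ on $\overline{E'}$, and set $x_1=x_m=4$.
- In $x'$, write $3$ on $E'$, and set $x'_1=4$ and $x'_m=5$.

The coefficient $\kappa^2$ is a sum of one contribution for each letter. The letters $0$ and $1$ occupy the same sets in both strings. The letters $2$ and $3$ occupy mirror-image sets. Only the end letters contribute differently, so
$$\kappa^2(x)-\kappa^2(x')=2\mathcal M_{1,m}=2.$$
Lemma IV.3 applies, and (5) gives the stated range. Theorem IV.2 supplies the matching upper bound. ∎

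Taking $F=[1,m/4]$ and omitting the end letters also gives exact ties. For $q\ge4$ and large $m$, two strings with equal autocorrelation have different entropies at every $n\ge Cm^2$.

### D. A Stronger Bound for Binary Strings

With two letters, the coupling in Theorem IV.4 limits the base to $8/(3\sqrt3)\approx1.54$. We obtain a weaker coupling by using cancellation along a background of period two.

Let $m$ be odd and large, let $o=(m+1)/2$ be the central position, and put $L=12\lfloor m^{4/5}\rfloor$. Define signs $P_k,P'_k$ for odd $k>0$ as follows. For $k>L$, both equal $+1$. For $k<L$, they have period $12$ in $k$, with
$$(P_1,P_3,\dots,P_{11})=(+,+,-,+,+,-),\qquad(P'_1,P'_3,\dots,P'_{11})=(+,+,+,+,-,-).$$
We also allow a second *orientation*, in which both six-tuples are reversed.

Both strings equal $+1$ at every position at even distance from $o$. For odd $k>0$, put
$$x_{o-k}=P_k,\qquad x_{o+k}=-P'_k,\qquad x'_{o-k}=P'_k,\qquad x'_{o+k}=-P_k.$$
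Then
$$x=\sigma+\rho+\tau,\qquad x'=\sigma+\rho-\tau.$$
Here $\sigma$ is the indicator of even distance from $o$, and $\rho$ is antisymmetric about $o$. The sequence $\tau$ is symmetric, with $\tau_{o\pm k}=(P_k-P'_k)/2$ for odd $k$. It is supported within distance $L$ of $o$, has sum zero, and has bounded partial sums.

**Lemma IV.6.** *For one of the two orientations, $\kappa^2(x)>\kappa^2(x')$. For both orientations, $\|p_x\|^2-\|p_{x'}\|^2$ and $T(x)-T(x')$ are $O(m^32^{4L-m})$.*

*Proof.* We have $p_\sigma(u)=\frac12\bigl(1+(-1)^{o-1}(1-2u)^{m-1}\bigr)$. The function $p_\rho$ is odd about $\frac12$, while $p_\tau$ is even about $\frac12$ and has integral zero. Hence
$$\|p_x\|^2-\|p_{x'}\|^2=2(-1)^{o-1}\sum_r\tau_r\lambda_r,\qquad\lambda_r=\int_0^1(1-2u)^{m-1}b_r(u)\,du,\tag{6}$$
and
$$T(x)-T(x')=4\int_0^1u(1-u)\,p_\sigma'(u)\,p_\tau'(u)\,du.\tag{7}$$

The weights $\lambda_r$ are symmetric about $o$. Integration by parts gives
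$$\lambda_{r+1}-\lambda_r=\frac{2(m-1)}m\binom mr\int_0^1(2u-1)^{m-2}u^r(1-u)^{m-r}\,du.$$
For $o\le r<m$ this is positive, as one sees by pairing $u$ with $1-u$. So $\lambda_r$ increases strictly with $|r-o|$.

In the first orientation, $\tau$ equals $-1$ and $+1$ at distances $12j+5$ and $12j+9$, respectively. In the second, it equals $+1$ and $-1$ at distances $12j+3$ and $12j+7$. The sum in (6) is therefore positive in the first case and negative in the second. By (1), one orientation gives $\kappa^2(x)>\kappa^2(x')$.

For the size estimates, use $(1-2u)^2u(1-u)\le1/16$. If $|r-o|\le L$, then
$$|1-2u|^{m-2}b_r(u)\le2^{m-1}\bigl((1-2u)^2u(1-u)\bigr)^{(m-1)/2-L}\le2^{4L+1-m}.$$
This bounds (6). It also bounds (7), since $u(1-u)|b_r'|\le m\,b_r$. ∎

**Lemma IV.7.** *For both orientations and all large odd $m$, we have $\|G_x\|^2-\|G_{x'}\|^2\le-cL/m^2$.*

*Proof.* Between consecutive *break points* $1,\ o-L,\ o,\ o+L,\ m$, each of $x,x',\tau$ has period $12$, and $\tau$ has mean zero.

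Call $u$ *regular* if $mu$ is more than $2m^{0.51}$ from every break point. The irregular points have measure $O(m^{-0.49})$. The *strip* is the region $v-u\le m^{-0.99}$. An error is *negligible* if it is uniformly smaller than every power of $1/m$. Note that $L/m^2=\Theta(m^{-1.2})$.

*Outside the strip.* Let $f$ be one of $x,x',\tau$, and let $|g_r|\le1$. Suppose that $u$ is regular, and let $\mu$ be the mean of $f$ over a period near $mu$. By Hoeffding's inequality, replacing $f$ by the periodic extension of this piece causes a negligible error.

Given $J'$, the variable $J-1$ is $\operatorname{Bin}(J'-2,u/v)$. Except with negligible probability, $J'-2\ge mv/2$. The conditional variance of $J$ is then at least
$$\tfrac14m\min(u,v-u)\ge\tfrac14m^{0.01}.$$
For a binomial variable $B$ and a twelfth root of unity $\zeta\ne1$, we have $|\mathbb E\zeta^B|\le e^{-c\operatorname{Var}B}$. Thus only the mean of $f$ survives, and up to a negligible error
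$$G[f,g](u,v)=\mu\Bigl(\mathbb Eg_{J'}-\frac m{m-1}p_g(v)\Bigr)=O\!\left(\frac{|\mu|}{\sqrt{1+mv(1-v)}}\right).\tag{8}$$
For the last estimate, the index defining $p_g(v)$ is distributed as $J'$ minus an independent Bernoulli variable. Shifting a binomial law by one changes it by $O((1+\operatorname{Var})^{-1/2})$ in total variation.

The mirror-image estimate holds when $v$ is regular. The region where both $u$ and $v$ are irregular has area $O(m^{-0.98})$. Hence $G_x$ and $G_{x'}$ have squared norms $O(m^{-0.98})$ outside the strip.

Next, write
$$G_x-G_{x'}=2G[\tau,x]+2G[x',\tau].$$
By (8), $G[\tau,x]$ is negligible for regular $u$. It is also negligible for irregular $u$ near $0$ or $1$, because these points are far from the support of $\tau$.

The other irregular $u$ lie in $[0.4,0.6]$. Since $\tau$ has bounded partial sums, summation by parts bounds its average under a binomial law by a constant times the largest atom of that law. Conditioning on $J'$ as above gives
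$$G[\tau,x](u,v)=O\bigl((1+m(v-u))^{-1/2}\bigr).$$
So $G[\tau,x]$ has squared norm $O(m^{-1.49}\ln m)$ outside the strip. By reflection, the same holds for $G[x',\tau]$.

By Cauchy–Schwarz, the region outside the strip contributes $O(m^{-1.235}\sqrt{\ln m})=o(L/m^2)$ to $\|G_x\|^2-\|G_{x'}\|^2$.

*Inside the strip.* Irregular $u$ contribute $O(m^{-1.48})$. For regular $u$, both $J$ and $J'$ lie in the piece containing $mu$, except with negligible probability. The two outer pieces are the same in $x$ and $x'$, so their contributions cancel up to a negligible error.

On a central piece, write the string as $z_r=\sum_{\zeta^{12}=1}a_\zeta\zeta^r$. We have
$$\mathbb E\bigl[\zeta_1^J\zeta_2^{J'}\bigr]=\zeta_1\zeta_2^2\bigl(u\zeta_1\zeta_2+(v-u)\zeta_2+1-v\bigr)^{m-2},$$
which is negligible unless $\zeta_1\zeta_2=1$. With $t=m(v-u)\le m^{0.01}$, the two-point profile is therefore $g_z(t)+O(m^{-0.98})$, where
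$$g_z(t)=\sum_{\zeta\ne1}|a_\zeta|^2\,\zeta\,e^{t(\zeta-1)}=\sum_{k\ge1}C_z(k)\,e^{-t}\frac{t^{k-1}}{(k-1)!}.$$
Here $C_z(k)$ is the autocovariance of the periodic sequence $z$ at lag $k$. The function $g_z$ decays exponentially. The piece thus contributes
$$\frac L{m^2}\Bigl(\int_0^\infty g_z(t)^2\,dt+o(1)\Bigr).$$

*Comparing the central pieces.* Each central piece $z$ interleaves the constant $+1$ with a periodic sign sequence $Y$. Write $\mathcal E(Y)=\int_0^\infty g_z^2$, which is unchanged by reversing $Y$. If $Y$ has mean $\nu$, then
$$C_z(k)=(-1)^k\frac{(1-\nu)^2}4+\frac12[[k\text{ even}]]\,C_Y(k/2).$$
Consequently
$$g_z(t)=-\frac{(1-\nu)^2}4e^{-2t}+\frac12\sum_{j\ge1}C_Y(j)\,e^{-t}\frac{t^{2j-1}}{(2j-1)!}.$$
Negating $Y$ negates $\nu$ and preserves $C_Y$. Squaring and integrating gives
$$\mathcal E(Y)-\mathcal E(-Y)=\frac{(1-\nu)^4-(1+\nu)^4}{64}+\nu\sum_{j\ge1}9^{-j}C_Y(j).$$

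Regard $P$ and $P'$ as the periodic repetitions of their six-tuples. Both have mean $\frac13$. Their autocovariances satisfy $C_P(1)-C_{P'}(1)=-\frac23$, and differ by at most $2$ at every lag. Therefore
$$\mathcal E(P)+\mathcal E(-P')-\mathcal E(P')-\mathcal E(-P)\le\frac13\Bigl(-\frac2{27}+\frac1{36}\Bigr)<0.$$
The left side is the limit of $(m^2/L)(\|G_x\|^2-\|G_{x'}\|^2)$, which proves the lemma. ∎

We can now prove the stronger lower bound in the binary setting of [3].

**Theorem IV.8.** *Let $q=2$. For all large odd $m$, some pair of strings of length $m$ is inverted at every $n$ with*
$$m^5\le n\le2^{\,m-60m^{4/5}}.$$

*Proof.* Choose the orientation for which $\kappa^2(x)>\kappa^2(x')$. Lemmas IV.6 and IV.7 give
$$A(x)-A(x')\le-c\,m^{2.8}.$$
In the stated range, $n\le2^{m-5L}$. By (1) and Lemma IV.6, the first term on the right of (4) is then $O(m^52^{-L})$. The error term in (4) is $O(m^{2.5})$, because $q=2$ and $n\ge m^5$. Thus $D_n(x)<D_n(x')$, which means $H_n(x)>H_n(x')$. ∎

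## V. Concluding Remarks

The finite-length ordering proposed in [3] is false, and over every fixed alphabet it becomes true only at input length $2^{\Theta(m)}$. For at least six letters, the threshold is determined up to a constant factor.

For binary strings of odd length, the exponential base lies between $2$ and $4$, and we have not determined it. For binary strings of even length, and for alphabets of three to five letters, our lower bound is $1.5^m$. By (4), reaching base $4$ requires two strings whose autocorrelation coefficients differ by a nonzero amount of size $2^{o(m)}$. Whether such binary strings exist is open.

## References

[1] A. Atashpendar, A. W. Roscoe and P. Y. A. Ryan. Information leakage due to revealing randomly selected bits. In *Security Protocols XXIII*, pages 325–341. Springer, 2015.

[2] A. Atashpendar, M. Beunardeau, A. Connolly, R. Géraud, D. Mestel, A. W. Roscoe and P. Y. A. Ryan. From clustering supersequences to entropy minimizing subsequences for single and double deletions. arXiv:1802.00703, 2018.

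[3] A. Atashpendar, D. Mestel, A. W. Roscoe and P. Y. A. Ryan. A proof of entropy minimization for outputs in deletion channels via hidden word statistics. arXiv:1807.11609, 2018.

[4] A. Atashpendar. From information theory puzzles in deletion channels to deniability in quantum cryptography. arXiv:2003.11663, 2020.

[5] P. Flajolet, W. Szpankowski and B. Vallée. Hidden word statistics. *Journal of the ACM*, 53(1):147–183, 2006.

[6] S. Janson and W. Szpankowski. Hidden words statistics for large patterns. *Electronic Journal of Combinatorics*, 28(2):P2.36, 2021.

[7] S. Singhvi, O. Sabary, D. Bar-Lev and E. Yaakobi. The input and output entropies of the $k$-deletion/insertion channel. arXiv:2202.03024, 2022.

[8] H. Ma and W. Zhang. Maximal input entropy for binary two-deletion and two-insertion channels. arXiv:2611.01064, 2026.

[9] M. Drmota, W. Szpankowski and K. Viswanathan. Mutual information for a deletion channel. In *Proc. IEEE International Symposium on Information Theory*, pages 2561–2565, 2012.

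[10] R. Jeong and F. Pernice. The random subsequence model and uniform codes for the deletion channel. arXiv:2604.07234, 2026.

[11] B. Sun. Cubic information rates for i.i.d. inputs at high deletion probabilities. arXiv:2612.17815, 2026.

[12] N. Holden and R. Lyons. Lower bounds for trace reconstruction. *Annals of Applied Probability*, 30(2):503–525, 2020.

[13] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
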